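# Two extra sensors: sharp bounds for minimax estimation of non-causal time-varying differential-algebraic equations with a constant observation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many time-invariant linear sensors are needed for minimax state estimation of a linear time-varying differential-algebraic equation (DAE) with a constant, possibly rectangular, leading matrix. Let $\kappa\ge1$ be the largest number of algebraic variables left undetermined by the algebraic equations. For constant coefficients $\kappa$ sensors suffice. For continuous coefficients the worst-case number is exactly $\kappa+2$. Almost every constant observation matrix with $\kappa+2$ rows gives an optimal Riccati filter with bounded error, while for one DAE no choice of $\kappa+1$ rows and no estimator gives a bounded error. Solvability of the Euler–Lagrange system takes exactly $\kappa+4$ sensors in the worst case. Both thresholds are found for every Hölder class of coefficients. For $\Lambda$-Lipschitz coefficients, with the other data bounded, the best error for $\kappa+1$ normalized sensors has worst-case order $\log\Lambda$.

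## 1. Introduction

Models which couple differential equations with algebraic constraints often leave some of their variables free. In the system
$$
(Fx)_t=C(t)x+f,\quad Fx(t_0)=0,\qquad y=Hx+\eta,\tag{1}
$$
a bound on the uncertain input $f$ does not bound these variables. A minimax estimate of $Fx(t)$ has a finite error only if the sensors, that is the rows of $H$, reveal their effect. What is known about this depends on whether the coefficients vary in time.

**1.1 Stationary DAEs.** For constant $C$ and $H$, Zhuk and Petreczky (2017) proved that a minimax observer in a direction $\ell$ exists if and only if the system is $\ell$-impulse observable. Put
$$
\kappa:=\max_t\,\dim\{x:\ Fx=0,\ C(t)x\in\operatorname{im}F\},
$$
and call this number the *defect* of (1). The rank test for impulse observability (Berger et al., 2017) asks $H$ to be injective on the subspace in braces, so $\kappa$ sensors are enough. Sensor location for structured stationary DAEs was studied by Boukhobza and Hamelin (2011).

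**1.2 Time-varying DAEs.** Linear-quadratic problems for variable coefficients are usually treated under smoothness and constant rank assumptions (Kunkel and Mehrmann, 1997). Zhuk (2010a) proved a duality principle for arbitrary continuous $C(t)$ and derived a regularized algorithm from it; see also Zhuk (2013). He obtained an optimal Riccati filter under two further hypotheses. One is a pointwise range condition. The other is square integrability of the algebraic part of the solution of the Euler–Lagrange system. That system can be unsolvable in an observable direction, as a stationary example in Zhuk (2010b) shows. These works take $H$ as given.

In this paper we ask how far the optimal algorithm of Zhuk (2010a) can be extended, and we measure the answer by the number of rows of a *constant* matrix $H$. We first show that the Riccati filter is optimal whenever any estimator has an error bounded uniformly in time (Theorem 1). The main result (Theorem 2) is the following table. Each entry is the least number of rows that suffices for all DAEs of defect $\kappa\ge1$ in the given class.

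| Coefficient $C(t)$ | Bounded error | Euler–Lagrange system solvable | Pointwise range condition |
|---|---|---|---|
| $\alpha$-Hölder, $\frac12<\alpha\le1$ | $\kappa+1$ | $\kappa+1$ | $\kappa+1$ |
| $\frac13<\alpha\le\frac12$ | $\kappa+2$ | $\kappa+2$ | $\kappa+2$ |
| $\frac14<\alpha\le\frac13$ | $\kappa+2$ | $\kappa+3$ | $\kappa+3$ |
| $0<\alpha\le\frac14$ | $\kappa+2$ | $\kappa+4$ | $\kappa+\lfloor1/\alpha\rfloor$ |
| continuous | $\kappa+2$ | $\kappa+4$ | $\infty$ |

Thus two extra sensors always give an optimal filter, although no fixed number of extra sensors guarantees the range condition from which the filter was derived. The Euler–Lagrange column is also the threshold for first-order convergence of the Tikhonov-regularized value (Corollary 1).

The failure of $\kappa+1$ sensors is robust. For continuous coefficients it can permanently hide everything that is not measured directly (Proposition 1). It persists for continuous nonlinear sensors with bounded gain in the differential variables (Proposition 2). For rapidly varying smooth coefficients it takes the form of a logarithmic growth of the error (Theorem 3).

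The upper bounds use two familiar ideas: general position by box counting (Sauer et al., 1991), and finiteness of inverse moments of tall random matrices, as in the oversampling analysis of Halko et al. (2011). The lower bounds use space-filling curves and the Borsuk–Ulam theorem. To our knowledge, the thresholds $\kappa+2$ and $\kappa+4$ and the logarithmic law are new.

*Notation.* A prime denotes transposition, $D^+$ the pseudoinverse, $|\cdot|$ the Euclidean or operator norm, $|\cdot|_F$ the Frobenius norm, $\mathrm E$ the mean, and $S^d$ the unit sphere of $\mathbb R^{d+1}$. The spaces $\mathbb L_q$ and $\mathbb H^1$ are the usual Lebesgue and Sobolev spaces. $C^\alpha$ is the Hölder class, $C^0$ is the class of continuous functions, and $\lfloor1/0\rfloor=\infty$. The letter $c$ denotes positive constants which may change from line to line.

## 2. Minimax estimation for DAEs with fixed sensors

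Consider (1) on $[t_0,T]$ with $F\in\mathbb R^{m\times n}$, continuous $C(t)$ and $y(t)\in\mathbb R^p$. A *trajectory* on $[t_0,t]$ is a function $x\in\mathbb L_2$ with $Fx\in\mathbb H^1$ and $Fx(t_0)=0$. Its input is $f=(Fx)_t-Cx$. Given continuous positive definite weights $Q,R$, the uncertainty is described by
$$
\int_{t_0}^t\langle Qf,f\rangle\,ds\le1,\qquad \mathrm E\eta=0,\qquad \mathrm E\int_{t_0}^t\langle R\eta,\eta\rangle\,ds\le1.\tag{2}
$$

**Definition 1.** The *$\ell$-error* at time $t$ is
$$
\hat\sigma(t,\ell):=\inf_u\sup_{x,\eta}\mathrm E\,[\langle\ell,Fx(t)\rangle-u(y)]^2 .
$$
Here $x,\eta$ obey (2), and $u$ ranges over all Borel functions of $y\in\mathbb L_2(t_0,t)$. Put $\mathcal L(t):=\{\ell:\hat\sigma(t,\ell)<\infty\}$ and $\sigma^*:=\sup\{\hat\sigma(t,\ell):t_0<t\le T,\ |\ell|\le1\}$.

**Remark 1.** Zhuk (2010a) admits only linear $u$. Our upper bounds use linear $u$ and our lower bounds cover all $u$, so the results hold under either convention.

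After constant changes of coordinates we may assume $F=\left(\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right)$. Split accordingly
$$
x=(x_1,x_2),\quad \ell=(\ell_1,\ell_2),\quad C=\begin{pmatrix}C_1&C_2\\C_3&C_4\end{pmatrix},\quad Q=\begin{pmatrix}Q_1&Q_2\\Q_2'&Q_4\end{pmatrix},\quad H=(H_1,H_2).
$$
Then $\kappa=\max_t\dim\ker C_4(t)$, and we assume $\kappa\ge1$. The rank of $C_4(t)$ may vary. The columns of the table are the following properties.

**(P1)** $\sigma^*<\infty$.

**(P2)** For all $t$ and $\ell$, the Euler–Lagrange system
$$
\begin{aligned}
(Fx)_t&=Cx+Q^{-1}z,& Fx(t_0)&=0,\\
(F'z)_t&=-C'z+H'RHx,& F'z(t)&=F'\ell
\end{aligned}\tag{3}
$$
has a solution on $[t_0,t]$ with $x,z\in\mathbb L_2$ and $Fx,F'z\in\mathbb H^1$.

**(P3)** $\ker C_4(t)\cap\ker H_2\subset\ker C_2(t)$ for every $t$.

The range condition of Zhuk (2010a, Section 2.2) reads $\ker C_4\subset\ker C_2$. It serves there to solve the algebraic rows of (3), for which its consequence (P3) is enough.

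### 2.1 Bounded error and the Riccati filter

For a trajectory $x$ put
$$
\theta(x):=\langle\ell,Fx(t)\rangle,\qquad J(x):=\int_{t_0}^t\langle Qf,f\rangle+\langle RHx,Hx\rangle\,ds,
$$
and let $J(x,\tilde x)$ be the corresponding bilinear form. All our lower bounds on the error use a two-point argument, in the spirit of Donoho (1994) and Krivosheev (2021). We state it for a general sensor.

**Lemma 1 (two trajectories).** *Let $y(s)=h(s,x(s))+\eta(s)$. Let $x$ obey (2), suppose $h(\cdot,\pm x)\in\mathbb L_2$, and put $e=\frac12[h(\cdot,x)-h(\cdot,-x)]$ and $\|e\|^2=\int_{t_0}^t\langle Re,e\rangle ds$. Then*
$$
\hat\sigma(t,\ell)\ge\frac{\theta(x)^2}{1+\|e\|^2}.
$$
*If $h=Hx$, then every trajectory with $\theta(x)\neq0$ satisfies*
$$
\hat\sigma(t,\ell)\ge\theta(x)^2/J(x)\ge2\theta(x)-J(x).\tag{4}
$$

**Proof.** If $e=0$, then $x$ and $-x$ give the same output for $\eta=0$, and the bound follows. Otherwise put $q=\|e\|(1+\|e\|^2)^{-1/2}$ and
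$$
y_\pm=\tfrac12[h(\cdot,x)+h(\cdot,-x)]\pm e/q.
$$
For the state $x$ let $y=y_\pm$ with probabilities $(1\pm q)/2$. For the state $-x$ interchange the probabilities. In both cases the noise has mean zero and $\mathrm E\|\eta\|^2=1$. With $u_\pm=u(y_\pm)$, the average of the two errors is
$$
\tfrac14\sum_\pm\big[(1+q)(u_\pm\mp\theta)^2+(1-q)(u_\pm\pm\theta)^2\big]\ge(1-q^2)\theta^2 .
$$
This is the first bound. For (4), apply it to $\xi x$ and let $\xi$ increase to $(\int\langle Qf,f\rangle ds)^{-1/2}\in(0,\infty]$. ∎

Next we treat the algebraic equations as additional observations. Set $V=Q_1^{-1}Q_2$, $U=(Q_4-Q_2'V)^{1/2}$, $\Gamma=Q_1^{-1/2}$ and
$$
A=C_1+VC_3,\quad B=C_2+VC_4,\quad G=\begin{pmatrix}UC_3\\R^{1/2}H_1\end{pmatrix},\quad D=\begin{pmatrix}UC_4\\R^{1/2}H_2\end{pmatrix}.
$$
With $g_1=\Gamma^{-1}(f_1+Vf_2)$, $g_2=(Uf_2,R^{1/2}\eta)$ and $Y=(0,R^{1/2}y)$, system (1) becomes
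$$
\dot x_1=Ax_1+Bx_2+\Gamma g_1,\qquad Y=Gx_1+Dx_2+g_2 .
$$
Moreover $\langle Qf,f\rangle=|g_1|^2+|Uf_2|^2$ and $J(x)=\int|g_1|^2+|Gx_1+Dx_2|^2ds$. For $\varepsilon\ge0$ define $M_\varepsilon=(D'D+\varepsilon I)^+$ and
$$
A_\varepsilon=A-BM_\varepsilon D'G,\quad S_\varepsilon=\Gamma^2+BM_\varepsilon B',\quad P_\varepsilon=G'(I-DM_\varepsilon D')G\ge0 .
$$
Consider the Riccati equation
$$
\dot K_\varepsilon=A_\varepsilon K_\varepsilon+K_\varepsilon A_\varepsilon'-K_\varepsilon P_\varepsilon K_\varepsilon+S_\varepsilon,\qquad K_\varepsilon(t_0)=0.\tag{5}
$$
If its coefficients are integrable, which is always so for $\varepsilon>0$, it has a unique local solution, and this solution is symmetric. It is non-negative, because it solves a Lyapunov equation with matrix $A_\varepsilon-\frac12K_\varepsilon P_\varepsilon$ and source $S_\varepsilon\ge0$. Gronwall's inequality gives
$$
\operatorname{tr}K_\varepsilon(t)\le\exp\Big(2\int_{t_0}^T|A_\varepsilon|\,ds\Big)\int_{t_0}^T\operatorname{tr}S_\varepsilon\,ds,\tag{6}
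$$
so the solution exists on $[t_0,T]$.

**Theorem 1 (scope of the Riccati filter).** *Let $H$ be constant or continuous in time. Then (P1) holds if and only if*
$$
\ker D(t)\subset\ker B(t)\ \text{ for almost all }t,\qquad BD^+\in\mathbb L_2(t_0,T).\tag{7}
$$
*In this case $\hat\sigma(t,\ell)=\langle K_0(t)\ell_1,\ell_1\rangle$. This error is attained by $\langle\ell_1,\hat x(t)\rangle$, where*
$$
\dot{\hat x}=A\hat x+Z(Y-G\hat x),\quad\hat x(t_0)=0,\qquad Z=BD^++K_0G'(I-DD^+).\tag{8}
$$
*If in addition $M_0\in\mathbb L_2$, then (P2) holds.*

**Proof.** *A lower bound.* Let $\varepsilon>0$. Solve $\dot\zeta=-(A_\varepsilon-K_\varepsilon P_\varepsilon)'\zeta$ with $\zeta(t)=\ell_1$, and put
$$
x_1=K_\varepsilon\zeta,\qquad x_2=M_\varepsilon(B'\zeta-D'Gx_1),\qquad v=Gx_1+Dx_2 .
$$
Using (5) we find
$$
\dot x_1=Ax_1+Bx_2+\Gamma^2\zeta,\qquad\dot\zeta=-A'\zeta+G'v,\qquad B'\zeta=D'v+\varepsilon x_2.\tag{9}
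$$
So $x$ is a trajectory with $g_1=\Gamma\zeta$. For any trajectory $\tilde x$, integration of $\frac d{ds}\langle\zeta,\tilde x_1\rangle$ gives
$$
\theta(\tilde x)=J(x,\tilde x)+\varepsilon\int_{t_0}^t\langle x_2,\tilde x_2\rangle\,ds.\tag{10}
$$
In particular $J(x)\le\theta(x)=\langle K_\varepsilon(t)\ell_1,\ell_1\rangle$. By (4),
$$
\langle K_\varepsilon(t)\ell_1,\ell_1\rangle\le\sup(2\theta-J)\le\hat\sigma(t,\ell).\tag{11}
$$

*Necessity.* If (P1) holds, then $K_\varepsilon\le\sigma^*I$ by (11). Since $|M_\varepsilon^{1/2}D'|\le1$,
$$
2|\operatorname{tr}(BM_\varepsilon D'GK_\varepsilon)|\le\tfrac12\operatorname{tr}(BM_\varepsilon B')+2|GK_\varepsilon|_F^2 .
$$
Hence (5) gives $\operatorname{tr}\dot K_\varepsilon\ge\frac12\operatorname{tr}(BM_\varepsilon B')-c$, with $c$ independent of $\varepsilon$. The integrals $\int\operatorname{tr}(BM_\varepsilon B')ds$ are therefore bounded. As $\varepsilon\downarrow0$, the integrand increases to $|BD^+|_F^2$ where $\ker D\subset\ker B$, and to $+\infty$ elsewhere. Monotone convergence proves (7).

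*Sufficiency.* Under (7) we have $B=(BD^+)D$ almost everywhere. Also $0\le DM_\varepsilon D'\le I$ and $DM_\varepsilon D'\to DD^+$ pointwise. By dominated convergence, the coefficients of (5) converge in $\mathbb L_1$ to those for $\varepsilon=0$. By (6) and Gronwall's inequality, $K_\varepsilon\to K_0$ uniformly. So (11) holds for $\varepsilon=0$.

Further, $Z\in\mathbb L_2$ and $ZD=B$. Therefore
$$
(x_1-\hat x)_t=(A-ZG)(x_1-\hat x)+\Gamma g_1-Zg_2 .
$$
Since $D^+(I-DD^+)=0$, equation (5) can be written as
$$
\dot K_0=(A-ZG)K_0+K_0(A-ZG)'+\Gamma^2+ZZ'.
$$
With $\dot\zeta=-(A-ZG)'\zeta$ and $\zeta(t)=\ell_1$, these two equations give
$$
\langle\ell_1,x_1(t)-\hat x(t)\rangle=\int_{t_0}^t\langle\Gamma\zeta,g_1\rangle-\langle Z'\zeta,g_2\rangle\,ds,\qquad
\int_{t_0}^t|\Gamma\zeta|^2+|Z'\zeta|^2ds=\langle K_0(t)\ell_1,\ell_1\rangle .
$$
The deterministic part $(g_1,Uf_2)$ of $(g_1,g_2)$ has norm at most one. The random part $R^{1/2}\eta$ has mean zero and mean squared norm at most one. Apply the Cauchy inequality to each part. The mean squared error of (8) is then at most $\langle K_0(t)\ell_1,\ell_1\rangle$, and equality holds throughout (11) for $\varepsilon=0$.

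*Property (P2).* If also $M_0\in\mathbb L_2$, the first construction gives $x_2\in\mathbb L_2$ for $\varepsilon=0$. The relations (9) remain valid, since $\operatorname{im}B'\subset\operatorname{im}D'$ almost everywhere. So (10) becomes
$$
J(x,\tilde x)=\theta(\tilde x)\quad\text{for all trajectories }\tilde x.\tag{12}
$$
Put $z=Q((Fx)_t-Cx)$. Smooth compactly supported $\tilde x$ in (12) give the second equation of (3) in the sense of distributions. Hence $F'z\in\mathbb H^1$. General $\tilde x$ then give $F'z(t)=F'\ell$. ∎

**Remark 2.** Up to notation, (5) and (8) form the optimal algorithm of Zhuk (2010a). Theorem 1 replaces its hypotheses by (7). Beyond (7), no algorithm has a uniformly bounded error.

### 2.2 Optimality conditions and the number of sensors

We will use Peano–Hilbert curves: for every integer $d\ge1$ there is a $1/d$-Hölder map of $[0,1]$ onto $[0,1]^d$ which preserves Lebesgue measure (Milne, 1980).

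All our examples have the same form. Given a continuous curve $\gamma(t)\in S^d$, put
$$
N(t)=\begin{pmatrix}I_{\kappa-1}&0\\0&\gamma(t)\end{pmatrix}\in\mathbb R^{(\kappa+d)\times\kappa},\qquad\Pi=I-NN'.
$$
Consider, with $t_0=0$, $Q=I$ and $R=I$,
$$
\dot x_1=N'(t)x_2+f_1,\qquad 0=\Pi(t)x_2+f_2.\tag{13}
$$
This is a square DAE with a singular pencil, $|C(t)|=1$ and defect $\kappa$. Write a unit vector $a\in\mathbb R^{\kappa-1}\times\mathbb R^{d+1}$ as $a=(a^0,a^1)$. Choose $\omega(a)\in S^d$ with $a^1=|a^1|\,\omega(a)$, and put $\hat a=(a^0,|a^1|)\in S^{\kappa-1}$. Then
$$
|\Pi(s)a|\le\rho(s),\qquad|N'(s)a-\hat a|\le\rho(s),\qquad\text{where }\rho(s):=|\gamma(s)-\omega(a)|.\tag{14}
$$

**Theorem 2 (exact sensor numbers).** *Let $\kappa\ge1$, $0\le\alpha\le1$, $i\in\{1,2,3\}$, and*
$$
p_1=\kappa+\min\{\lfloor1/\alpha\rfloor,2\},\qquad p_2=\kappa+\min\{\lfloor1/\alpha\rfloor,4\},\qquad p_3=\kappa+\lfloor1/\alpha\rfloor .
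$$

*(a) Let $p\ge p_i$. For every DAE of defect $\kappa$ with $C\in C^\alpha$ and any weights, (P$i$) holds for almost every constant $H_2$ with $p$ rows and every $H_1$.*

*(b) Let $p<p_i$. There is a DAE (13) with $C\in C^\alpha$ for which (P$i$) fails for every constant $H$ with $p$ rows.*

**Proof.** *(a)* Put $d=p-\kappa+1$ and
$$
\delta(t)=\min_{|v|=1}\big(|C_4(t)v|^2+|H_2v|^2\big)^{1/2}.
$$
Where $\delta>0$, the matrix $D$ is injective, $|D^+|\le c/\delta$ and $|M_0|\le c/\delta^2$. By Theorem 1,
$$
\int_{t_0}^T\delta^{-2}dt<\infty\ \Rightarrow\ \text{(P1)},\qquad\int_{t_0}^T\delta^{-4}dt<\infty\ \Rightarrow\ \text{(P1) and (P2)}.\tag{15}
$$
If $\min_t\delta>0$, all three properties hold.

Let $H_2$ be uniformly distributed in a ball $|H_2|\le R_0$. We claim that
$$
\mathrm P\{\delta(t)\le s\}\le cs^d\quad\text{for all }t\text{ and all }s>0.\tag{16}
$$
Let $\mu^2$ be the minimum over $t$ of the $(\kappa+1)$-th smallest eigenvalue of $C_4'C_4$, and put $\mu=1$ if $n-r=\kappa$. By continuity $\mu>0$. Fix $t$, and let $\mathcal N$ be spanned by orthonormal eigenvectors for the $\kappa$ smallest eigenvalues. Then $|C_4v|\ge\mu\operatorname{dist}(v,\mathcal N)$.

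We may assume $s\le1$. Take an $s$-net of the unit sphere of $\mathcal N$ with at most $cs^{1-\kappa}$ points. If $\delta(t)\le s$, a minimizing $v$ lies within $2s/\mu$ of this sphere. Hence some point $w$ of the net satisfies
$$
|H_2w|\le(1+2R_0/\mu+R_0)s.
$$
For a fixed unit vector $w$, the vector $H_2w\in\mathbb R^p$ has a bounded density which does not depend on $w$. So this event has probability at most $cs^p$. Summing over the net gives (16).

By (16) and Fubini's theorem, $\mathrm E\int\delta^{-q}dt<\infty$ for $0<q<d$. Thus (15) gives (P1) almost surely if $p\ge\kappa+2$, and (P2) almost surely if $p\ge\kappa+4$.

Now let $C$ be $\alpha$-Hölder with $\alpha>0$ and constant $\Lambda>0$. Then so is $\delta$. Applying (16) on a time grid of step $(s/\Lambda)^{1/\alpha}$, we obtain
$$
\mathrm P\{\min_t\delta\le s\}\le c\big(1+(\Lambda/s)^{1/\alpha}\big)s^d.\tag{17}
$$
If $p\ge\kappa+\lfloor1/\alpha\rfloor$, then $d>1/\alpha$, so $\min_t\delta>0$ almost surely. Since $R_0$ is arbitrary, (a) follows.

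*(b)* Put $d=\max\{1,p-\kappa+1\}$. Then $\alpha\le1/d$. Moreover $d\le2$ if $i=1$, and $d\le4$ if $i=2$. Composing a Peano–Hilbert curve with spherical coordinates, we get a $1/d$-Hölder curve $\gamma:[0,1]\to S^d$ with $\gamma([\frac12,1])=S^d$. Consider (13) with this curve.

Let $H$ have $p$ rows. Since $p<\kappa+d$, there is a unit vector $a\in\ker H_2$. Choose $\tau\in[\frac12,1]$ with $\gamma(\tau)=\omega(a)$, and put $\ell=(\hat a,0)$. Then
$$
\rho(s)\le c|\tau-s|^{1/d}.\tag{18}
$$

*Failure of (P3).* By (14), $\Pi(\tau)a=0$ and $N'(\tau)a=\hat a\ne0$.

*Failure of (P1) for $d\le2$.* For a set $\Delta\subset[0,t]$ with $\int_\Delta\rho^{-2}ds=\infty$, define
$$
v_j=\frac{\mathbf 1_\Delta\min\{\rho^{-2},j\}}{I_j},\qquad I_j=\int_\Delta\min\{\rho^{-2},j\}\,ds\to\infty .
$$
Then $\int v_j\,ds=1$ and $\int\rho^2v_j^2ds\le1/I_j$. By (14), the trajectory with $x_2=v_ja$ and $f_1=0$ satisfies
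$$
J(x)\le\frac1{I_j}+\int_0^t|H_1x_1|^2ds.\tag{19}
$$
By (18) we may take $t=\tau$ and $\Delta=[\tau-w,\tau]$ for any small $w>0$. Then $x_1=0$ before $\tau-w$, $|x_1|\le1$, and $|x_1(\tau)-\hat a|\le cw^{1/d}$. Let $j\to\infty$ and then $w\to0$. We get $J\to0$ and $\theta\to1$, so $\hat\sigma(\tau,\ell)=\infty$ by (4).

*Failure of (P2) for $d\le4$.* Suppose that $(x,z)$ solves (3) on $[0,\tau]$. The algebraic rows give $z_2=-\Pi x_2$ and
$$
Wx_2=q,\qquad W:=\Pi+H_2'H_2,\qquad q:=Nz_1-H_2'H_1x_1 .
$$
The function $q$ is continuous, and $\langle q,a\rangle=\langle z_1,N'a\rangle\to1$ as $s\uparrow\tau$. Also $\langle Wa,a\rangle\le\rho^2$. The Cauchy inequality for the non-negative form $W$ yields
$$
\langle q,a\rangle^2=\langle Wx_2,a\rangle^2\le\langle Wx_2,x_2\rangle\langle Wa,a\rangle\le|q|\,|x_2|\,\rho^2 .
$$
By (18), $|x_2(s)|^2\ge c(\tau-s)^{-4/d}$ almost everywhere near $\tau$. This contradicts $x_2\in\mathbb L_2$. ∎

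**Remark 3.** For $d=1$ one can take $\gamma(t)=(\cos4\pi t,\sin4\pi t)$, so one extra sensor is needed even for analytic coefficients. Some restriction on the time dependence of the sensors is indispensable in (b), since $H(t)=(0,N'(t))$ gives $D'D=I$ with only $\kappa$ rows.

The second threshold also limits the regularized algorithm. Put $\|x\|_*^2=\int_{t_0}^t|x|^2ds+|x_1(t)|^2$ and
$$
\sigma_\varepsilon(t,\ell):=\sup_x\{2\theta(x)-J(x)-\varepsilon\|x\|_*^2\}.
$$
The optimality system of this problem, written for the unknown $\varepsilon x$, is the Tikhonov system of Zhuk (2010a).

**Corollary 1 (first-order convergence).** *Both parts of Theorem 2 remain true for $i=2$ if (P2) is replaced by the property that $\hat\sigma(t,\ell)-\sigma_\varepsilon(t,\ell)=O(\varepsilon)$ for each $t$ and $\ell$.*

**Proof.** We use the classical argument for converse results in regularization (Groetsch, 1984). In case (a), the proofs above give $\hat\sigma=\sup(2\theta-J)$ and a trajectory $x$ satisfying (12). This $x$ attains the supremum. Hence $0\le\hat\sigma-\sigma_\varepsilon\le\varepsilon\|x\|_*^2$.

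Conversely, suppose $\hat\sigma-\sigma_\varepsilon=O(\varepsilon)$. Choose $x^\varepsilon$ with
$$
2\theta(x^\varepsilon)-J(x^\varepsilon)-\varepsilon\|x^\varepsilon\|_*^2\ge\hat\sigma-c\varepsilon.
$$
By (4), $\|x^\varepsilon\|_*^2\le c$. Then $J(x^\varepsilon)$ is bounded, so $(x_1^\varepsilon,x_2^\varepsilon)$ is bounded in $\mathbb H^1\times\mathbb L_2$. A weak limit point maximizes the continuous concave functional $2\theta-J$. It satisfies (12) and so yields a solution of (3). In case (b) this is impossible for some $t$ and $\ell$. ∎

### 2.3 Robustness of the lower bound

In Theorem 2 observability fails at an instant which depends on $H$. For continuous coefficients the loss can be permanent and almost complete.

**Proposition 1 (permanent loss).** *For all $r,\kappa\ge1$ and $T>1$ there is a DAE on $[0,T]$ with continuous coefficients, $\operatorname{rank}F=r$ and defect $\kappa$, which has the following property. For every constant $H$ with $\kappa+1$ rows and every $t\in[1,T]$,*
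$$
\ell\in\mathcal L(t)\ \Rightarrow\ \ell_1\in\operatorname{im}H_1'.
$$

So at most $\kappa+1$ of the $r$ differential directions are observable. In contrast, by Theorem 2 all $r$ are observable with $\kappa+2$ sensors, even with $H_1=0$.

**Proof.** The map $\Omega(\varphi,\psi)=(\sin\varphi\cos\psi,\sin\varphi\sin\psi,\cos\varphi)$ is 1-Lipschitz in each variable. Let $(\Theta,\varphi,\psi)(s)$ be a continuous curve which carries Lebesgue measure on $[0,1]$ to the uniform measure on the box $[-1,1]^{r\times\kappa}\times[0,2\pi]^2$. Keep it constant for $s\ge1$. Take $\gamma=\Omega(\varphi,\psi)$, and replace the first equation of (13) by
$$
\dot x_1=\Theta N'x_2+f_1,\qquad x_1\in\mathbb R^r .
$$

Let $\ell_1\notin\operatorname{im}H_1'$. Choose unit vectors $a\in\ker H_2$ and $b\in\ker H_1$ with $\langle\ell_1,b\rangle\ne0$. Write $\omega(a)=\Omega(\varphi_0,\psi_0)$. For $\beta>0$, the set
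$$
\Delta=\{s\in[0,1]:|\Theta(s)N'(s)a-b|<\beta\}
$$
is the preimage of a relative neighbourhood of $(b\hat a',\varphi_0,\psi_0)$ in the box. The function $(|\varphi-\varphi_0|+|\psi-\psi_0|)^{-2}$ is not integrable over this neighbourhood. Hence $\int_\Delta\rho^{-2}ds=\infty$, and (19) applies to $x_2=v_ja$, $f_1=0$. For these trajectories
$$
\Big|x_1(s)-b\int_0^sv_j\Big|\le\beta .
$$
So $J\le1/I_j+T|H_1|^2\beta^2$ and $|\theta-\langle\ell_1,b\rangle|\le\beta|\ell_1|$. Let $j\to\infty$ and then $\beta\to0$ in (4). ∎

We turn to sensors $y=h(s,x)+\eta$, where $h$ is continuous, has $\kappa+1$ components, and satisfies
$$
|h(s,x_1,x_2)-h(s,0,x_2)|\le\lambda|x_1|.\tag{20}
$$
The gain with respect to $x_2$ is not restricted. The kernel of $H_2$ is now replaced by the Borsuk–Ulam theorem: a continuous map $S^{\kappa+1}\to\mathbb R^{\kappa+1}$ takes equal values at some pair $\pm a$ (Matoušek, 2003). This pair depends on the amplitude of the signal, so we combine pulses of different amplitudes.

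**Lemma 2 (accumulation of pulses).** *Consider (13) with $d=2$, and let $h$ satisfy (20). Let $\beta>0$, $0<\rho_j\le1/(2\kappa)$ and $\xi_j=(\beta L)^{-1/2}\rho_j^{-2}$ for $j=1,\dots,L$. Suppose there are unit vectors $a_j$ and disjoint sets $\Delta_j\subset[t-w,t]$ of measure $\beta\rho_j^2$ such that, for $s\in\Delta_j$,*
$$
|\gamma(s)-\omega(a_j)|\le\rho_j,\qquad|h(s,0,\xi_ja_j)-h(s,0,-\xi_ja_j)|\le2\xi_j\rho_j.\tag{21}
$$
*If $\lambda^2\beta Lw\le1$, then $\hat\sigma(t,\ell)\ge\beta L/(20\kappa^2)$ for some unit vector $\ell$.*

**Proof.** Since $\hat a_j\in S^{\kappa-1}$, some coordinate $i$ satisfies $\sum_j|\hat a_{j,i}|\ge L/\kappa$. Let $\ell$ be the $i$-th coordinate vector. Put $x_2=\pm\xi_ja_j$ on $\Delta_j$, with the sign chosen so that $\pm\hat a_{j,i}\ge0$. Put $x_2=0$ elsewhere and $f_1=0$. By (14),
$$
\int|f|^2ds\le\sum_j\beta\rho_j^4\xi_j^2=1 .
$$
The integral of $|x_2|$ over each $\Delta_j$ is $(\beta/L)^{1/2}$. Hence $|x_1|^2\le\beta L$ and
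$$
\theta\ge(\beta/L)^{1/2}\sum_j(|\hat a_{j,i}|-\rho_j)\ge\frac{(\beta L)^{1/2}}{2\kappa}.
$$
In Lemma 1 we have $e=0$ before $t-w$. Afterwards $|e|\le\lambda|x_1|+\sum_j\xi_j\rho_j\mathbf 1_{\Delta_j}$, by (20) and (21). So $\|e\|^2\le2\lambda^2\beta Lw+2\le4$, and Lemma 1 gives the claim. ∎

**Remark 4.** Disjointness is easy to arrange when $\rho_{j+1}\le\rho_j/2$. Then $\sum_{i>j}\rho_i^2\le\rho_j^2/3$. So finitely many sets of measure at least $2\beta\rho_j^2$ contain disjoint subsets of measure $\beta\rho_j^2$: choose them starting with the smallest.

**Proposition 2 (nonlinear sensors).** *Let $\gamma:[0,1]\to S^2$ be $\frac12$-Hölder with $\gamma([\frac12,1])=S^2$. Then (13) has $\sigma^*=\infty$ for every continuous time-invariant sensor $h$ with $\kappa+1$ components which satisfies (20) for some $\lambda$.*

**Proof.** Let $\Lambda$ be the Hölder constant of $\gamma$, put $\beta=1/(2\Lambda^2)$, and fix $L$. For all $j\ge1$ put $\rho_j=2^{-j}$ and $\xi_j=(\beta L)^{-1/2}\rho_j^{-2}$. The Borsuk–Ulam theorem gives $a_j\in S^{\kappa+1}$ with $h(0,\xi_ja_j)=h(0,-\xi_ja_j)$. Choose $\tau_j\in[\frac12,1]$ with $\gamma(\tau_j)=\omega(a_j)$. For large $j$, condition (21) holds on $[\tau_j-2\beta\rho_j^2,\tau_j]$.

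The sequence $\tau_j$ has an accumulation point. So $L$ of these intervals, with $\rho_j\le1/(2\kappa)$, lie in one interval whose length $w$ satisfies $\lambda^2\beta Lw\le1$. Remark 4 and Lemma 2 give $\sigma^*\ge\beta L/(20\kappa^2)$. Since $L$ is arbitrary, $\sigma^*=\infty$. ∎

### 2.4 Example: non-causal DAEs with trigonometric coefficients

For smooth coefficients, $\kappa+1$ generic sensors give a finite error by Theorem 2. The threshold $\kappa+2$ is nevertheless visible in the size of that error. For an integer $\nu\ge1$ consider (13) on $[0,1]$ with one of the curves
$$
\gamma_\nu(t)=(\sin2\pi t\cos2\pi\nu t,\ \sin2\pi t\sin2\pi\nu t,\ \cos2\pi t),\qquad\tilde\gamma_\nu(t)=\gamma_\nu(\nu t).
$$
The coefficients are trigonometric polynomials. We have $|C(t)|=1$ and $\mu=1$, where $\mu$ is defined in the proof of Theorem 2. The Lipschitz constant of $C$ is at most $12\pi\nu$ for $\gamma_\nu$ and at most $12\pi\nu^2$ for $\tilde\gamma_\nu$.

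**Theorem 3 (logarithmic law).**

*(a) For every DAE of defect $\kappa$ with $\Lambda$-Lipschitz $C$ there is a constant $H$ with $\kappa+1$ rows and $|H|\le1$ such that $\sigma^*\le c\log(2+\Lambda)$. With $\kappa+2$ rows one can achieve $\sigma^*\le c$. Here $c$ depends only on the dimensions, $T-t_0$, $\mu$, and bounds for $|C|$, $|Q^{\pm1}|$ and $|R^{\pm1}|$.*

*(b) For $\gamma=\gamma_\nu$ and $\nu\ge\nu_0(\kappa)$, every constant $H$ with $\kappa+1$ rows and $|H|\le1$ gives $\sigma^*\ge c\kappa^{-2}\log\nu$, with an absolute constant $c$.*

*(c) Let $\gamma=\tilde\gamma_\nu$, $\lambda\ge1$ and $\nu\ge\nu_0(\kappa,\lambda)$. Let $h$ be any continuous sensor with $\kappa+1$ components which satisfies (20) and*
$$
|h(t,0,x_2)-h(s,0,x_2)|\le\lambda|t-s|\,|x_2|.
$$
*Then $\hat\sigma(1,\ell)\ge c\kappa^{-2}\lambda^{-1}\sqrt{\log\nu}$ for some unit vector $\ell$, with an absolute constant $c$.*

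**Proof.** *(a)* Take $H_1=0$, and let $H_2$ be uniformly distributed in the unit ball. Where $\delta>0$ we have $|A_0|\le c(1+\delta^{-1})$ and $\operatorname{tr}S_0\le c(1+\delta^{-2})$. By Theorem 1 and (6),
$$
\sigma^*\le c\exp\Big(c\int\delta^{-1}dt\Big)\Big(1+\int\delta^{-2}dt\Big).\tag{22}
$$
For $p=\kappa+2$ both integrals have mean at most $c$ by (16), and Markov's inequality gives the claim.

For $p=\kappa+1$ we have $d=2$. Put $s=c_0/(1+\Lambda)$, with $c_0\le1$ so small that (17) gives $\mathrm P\{\min_t\delta\le s\}\le\frac14$. By (16),
$$
\mathrm E\int\delta^{-1}dt\le c,\qquad\mathrm E\int\max\{\delta,s\}^{-2}dt\le c\log(2/s).
$$
With probability at least $\frac14$, we have $\min_t\delta>s$ and both integrals are at most four times these bounds. Now apply (22).

*(b)* Any $\omega\in S^2$ can be written as $\Omega(2\pi\tau,\psi_0)$ with $\tau\in[\frac12,1]$. Let $4\pi/\nu\le\rho\le1$. The interval $[\tau-\rho/(4\pi),\tau]$ contains at least $\nu\rho/(8\pi)$ non-overlapping intervals of length $1/\nu$. In each of them, the set where $2\pi\nu s$ is within $\rho/2$ of $\psi_0+2\pi\mathbb Z$ has measure $\rho/(2\pi\nu)$. On this set $|\gamma_\nu-\omega|\le\rho$. Hence, with $\beta_0=1/(32\pi^2)$,
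$$
\operatorname{meas}\{s\in[\tau-\rho/(4\pi),\tau]:|\gamma_\nu(s)-\omega|\le\rho\}\ge2\beta_0\rho^2.\tag{23}
$$
Put $L_0=\lfloor\frac14\log_2\nu\rfloor$ and $\rho_j=2^{-j}\nu^{-1/4}$ for $1\le j\le L_0$. Then $\nu^{-1/2}\le\rho_j\le\nu^{-1/4}$. For large $\nu$ this implies $4\pi/\nu\le\rho_j\le1/(2\kappa)$.

Take all $a_j$ equal to one unit vector $a\in\ker H_2$, and let $\omega=\omega(a)$. By (23) and Remark 4, Lemma 2 applies with $t=\tau$, $w=\nu^{-1/4}$, $\beta=\beta_0$, $L=L_0$ and $\lambda=1$. It gives $\sigma^*\ge\beta_0L_0/(20\kappa^2)$.

*(c)* Keep $L_0$ and $\rho_j$. Each period of $\tilde\gamma_\nu$ is a copy of $\gamma_\nu$ compressed by the factor $\nu$. Use the last $q=\lceil\nu/(\lambda\sqrt{L_0})\rceil$ periods in $[0,1]$, and put
$$
w=q/\nu,\qquad\beta=\beta_0/\nu,\qquad L=qL_0 .
$$
For large $\nu$ we have $1\le\lambda\sqrt{L_0}\,w\le2$ and $\lambda/\nu\le\rho_j$.

In each of these periods and for each $j\le L_0$, choose a unit vector by applying the Borsuk–Ulam theorem to $a\mapsto h(s_0,0,\xi_ja)$, where $s_0$ is the left end of the period. Then the second inequality of (21) holds throughout the period. By (23) and Remark 4, the period contains disjoint sets of measure $\beta\rho_j^2$ on which the first inequality holds too. Finally,
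$$
\lambda^2\beta Lw=\beta_0\lambda^2L_0w^2\le4\beta_0\le1 .
$$
Lemma 2, applied to all $L$ sets, gives
$$
\hat\sigma(1,\ell)\ge\frac{\beta_0L_0w}{20\kappa^2}\ge\frac{\beta_0\sqrt{L_0}}{20\kappa^2\lambda}.\qquad∎
$$

Parts (a) and (b) show that $\log\Lambda$ is the exact worst-case order for $\kappa+1$ normalized constant linear sensors. Part (c) shows that the error remains unbounded in $\Lambda$ for nonlinear and time-varying sensors with a fixed bound $\lambda$. For this larger class we have not determined the exact order, which lies between $\sqrt{\log\Lambda}$ and $\log\Lambda$.
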